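# On the Limits of Bounding the Entropy of Random Geometric Graphs from Small Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The entropy of a random geometric graph (RGG) on $n$ nodes can be bounded using only the distribution of its $m$-node subgraphs. We ask how good such a bound can be for the hard disk model in a planar convex domain, with a fixed connection range below the diameter. For fixed $m$ the known bounds have order $n^2$, whereas the entropy is $O(n\log n)$. For every fixed $m$, we construct a random graph that has exactly the same $m$-node distributions as the RGG and entropy $\Omega(n^{26/25})$. If the $m$-node probabilities are known only up to a fixed positive relative error, the lower bound becomes $\Omega(n^{6/5})$, and a subquadratic bound exists if and only if $m\ge8$. Conversely, the $m$-node distribution implies the bound $O(n^{4/3}\log^4n)$ when $m\ge150$. It does so already for $m\ge10$ if the domain cannot hold $m$ mutually unconnected nodes. In the latter case, with a fixed positive relative error, the exponent $4/3$ is optimal for $10\le m\le17$.

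## I. Introduction

The topology of a wireless network is random because the positions of its nodes are. The Shannon entropy of the corresponding RGG $G_n$ measures how many bits it takes to describe that topology. Since the distribution of $G_n$ is hard to compute, the entropy is often estimated from smaller graphs. The simplest estimate treats the edges as independent [1], [2]. Badiu and Coon [3] used Shearer's inequality to prove
$$H(G_n)\le\frac{n(n-1)}{m(m-1)}H(G_m),\qquad 2\le m<n.\tag{1}$$
They evaluated the case $m=3$ in a disk and suggested extending the calculation to more nodes.

For the planar hard disk model, (1) is far from the truth when $n$ is large. Counting sign patterns of polynomials gives $H(G_n)\le2n\log n+O(n)$ [4]. Vippathalla, Coon and Badiu [5] recently showed that the leading term is attained on the unit torus for ranges up to $1/4$. These arguments use the geometry of all $n$ nodes at once. They leave open whether the loss in (1) comes from Shearer's inequality or from looking at only $m$ nodes.

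In this paper, we study the best bound that follows from the $m$-node distribution alone. The table gives its order of growth for a planar convex domain and a fixed range below the diameter. Here $\alpha$ is the largest number of points of the domain whose pairwise distances exceed the range.

| $m$ | Lower bound, exact distribution | Lower bound, fixed relative error | Upper bound, both cases |
|---|---|---|---|
| $2$ to $7$ | $n^{6/5}$ | $n^2$ | $n^2$ |
| $8$ to $17$ | $n^{16/15}$ | $n^{4/3}$ | $o(n^2)$; $n^{4/3}\log^4n$ if $m\ge10$ and $m>\alpha$ |
| $\ge18$ | $n^{26/25}$ | $n^{6/5}$ | $o(n^2)$; $n^{4/3}\log^4n$ if $m>\alpha$ or $m\ge150$ |

Thus, for large $m$, (1) can be improved by a power of $n$. Another power of $n$ is unavoidably lost, and its exponent does not vanish as $m$ grows. We also show that, in a disk with range below $\sqrt3/2$ times the diameter, the three-node bound of [3] is within a constant factor of the best one, even when the distribution is known exactly.

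The closest combinatorial work is that of Fox, Pach and Suk [6]. They obtain $2^{\Omega(n^{4/3})}$ intersection graphs of curves by resolving each incidence of a point–line configuration in one of two ways. We borrow this idea; incidence configurations also yield barriers for sign-rank methods in [7]. In our problem, every small piece must remain realizable with straight lines. Configurations of large girth [8] ensure this, but their exponent tends to one as the girth grows, so we use a weaker condition. For the upper bound, general counting results for VC-dimension two give the exponent $3/2$ [6], [9], which we reduce to $4/3$ for the graphs at hand.

## II. Random Geometric Graph and Its Marginals

### A. Model

Let $\mathcal K\subset\mathbb R^2$ be compact and convex, with area $|\mathcal K|>0$ and diameter $D$. The locations $Z_1,\dots,Z_n$ are independent and uniform in $\mathcal K$. Two nodes of $G_n$ are adjacent when their distance is less than $r_0$, where $0<r_0<D$. We rescale so that $r_0=1$.

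Let $\mathbf e=(0,1)$. After a rotation, there is a closed axis-parallel square $A$, of side less than $1/2$, such that $A$ and $A+\mathbf e$ lie in the interior of $\mathcal K$.

A graph $g$ on $m$ nodes is *feasible* if $\mathbb P(G_m=g)>0$. Equivalently, $g$ is the graph of $m$ interior points of $\mathcal K$, no two of which are at distance exactly one. We write $\mathcal L_m(n)$ for the set of graphs on $[n]=\{1,\dots,n\}$ all of whose $m$-node induced subgraphs are feasible.

### B. The Best Entropy Bound from $m$ Nodes

For $0\le\varepsilon\le1$, let $U_{m,\varepsilon}(n)$ be the largest entropy of a random graph $Y$ on $[n]$ such that
$$\big|\mathbb P(Y[S]=g)-\mathbb P(G_m=g)\big|\le\varepsilon\,\mathbb P(G_m=g)\tag{2}$$
for all $m$-sets $S\subset[n]$ and all $g$. Here $Y[S]$ is the induced subgraph, relabelled in increasing order.

Any upper bound on $H(G_n)$ that uses only the $m$-node marginals is at least $U_{m,0}(n)$. This covers (1), and any other information inequality whose inputs are entropies of edge sets spanning at most $m$ nodes. The case $\varepsilon>0$ describes marginals computed numerically, as in [3]. Logarithms are binary, $n$ is large, and implied constants may depend on $\mathcal K$, $m$ and $\varepsilon$.

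Condition (2) forces $Y\in\mathcal L_m(n)$. Conversely, let $\eta$ be $\varepsilon$ times the least positive value of $\mathbb P(G_m=g)$. Mixing $G_n$ with a uniform member of $\mathcal L_m(n)$, the latter with weight $\eta$, satisfies (2). By concavity of entropy,
$$\eta\log|\mathcal L_m(n)|\le U_{m,\varepsilon}(n)\le\log|\mathcal L_m(n)|.\tag{3}$$
The left inequality is empty when $\varepsilon=0$. That case is treated in Sec. IV.

## III. Graphs That Are Locally Geometric

Two tiny clusters at distance one interact like points and half-planes. To make this precise, call a binary matrix $B$ *linear* if its rows $p$ can be assigned points $(x_p,y_p)$, and its columns $\ell$ lines $y=a_\ell x+b_\ell$, so that
$$\Lambda_{p\ell}:=y_p-a_\ell x_p-b_\ell$$
is positive when $B_{p\ell}=1$ and negative when $B_{p\ell}=0$.

Linearity is preserved by complementing all entries, by repeating rows or columns, and by adding zero rows or columns. It is also preserved by transposition, through the duality $(x,y)\leftrightarrow(a,-b)$.

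Given a linear matrix, a point $w\in A$ and $t>0$, put
$$z_p=w+\big(tx_p,\ t^2(y_p+x_p^2/2)\big),\qquad z_\ell=w+\mathbf e+\big(-ta_\ell,\ t^2(b_\ell-a_\ell^2/2)\big).\tag{4}$$
Then $\|z_p-z_\ell\|^2=1-2t^2\Lambda_{p\ell}+O(t^4)$. Taking $t$ small shows that two cliques joined according to a linear matrix form a feasible graph.

An *$m$-template* is a matrix with entries in $\{0,1,*\}$ with the following property: however the stars are replaced by bits, every submatrix with at most $m$ rows and columns in total is linear. Define
$$\gamma_m=\begin{cases}1,&2\le m\le7,\\ 1/3,&8\le m\le17,\\ 1/5,&m\ge18.\end{cases}$$

**Proposition 1.** *For every $m\ge2$ and all large $k$, there is a $k\times k$ $m$-template with $\Omega(k^{1+\gamma_m})$ stars.*

*Proof:* For $m\le7$, let every entry be a star. After transposing, a submatrix has at most three rows. With at most two rows it is clearly linear. With three rows it has at most four columns, so some nonconstant column vector is absent. After permuting rows and complementing, this vector is $(1,0,1)$. The points $(-1,0),(0,1),(1,0)$ realize the other seven vectors.

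For larger $m$, take distinct points and distinct nonvertical lines. Write $1$, $0$ or $*$ according to whether the point is above, below or on the line. We claim that this gives an $m$-template under the following condition.

(D) *The incidence graph has no subgraph with at most $m$ vertices and minimum degree at least three.*

The argument is standard (compare [10]). Within a submatrix of the given size, suppose that the gradients of the incident $\Lambda_{p\ell}$ satisfy a nontrivial linear relation. By (D), some vertex meets exactly one or two incidences in the support of the relation. In the coordinates of that vertex, their gradients are $(-a_\ell,1)$ with distinct $a_\ell$, or $(-x_p,-1)$ with distinct $x_p$. These cannot cancel. Hence the gradients are independent, and a small perturbation gives the incidences any prescribed signs while preserving the other signs.

We now use Elekes's configuration [11], with points $[M]\times[2M^2]$ and lines $(a,b)\in[M]\times[M^2]$. Its incidence graph $\Gamma$ has $3M^3$ vertices, $M^4$ edges and maximum degree $M$.

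*Case $m\le17$.* We show that $\Gamma$ satisfies (D). By duality, we may assume that a violating subconfiguration has at most eight points.

Suppose one of its lines carries four points. Each of these lies on two further lines, and each such line contains two points off the first line. This needs eight distinct pairs among at most four points, which is impossible. So every line has exactly three points. Every point is then on exactly three lines, since four would require nine points. We have obtained a configuration of type $7_3$ or $8_3$, and neither exists in the real plane [12, Ch. 2].

Taking $M=\lfloor(k/2)^{1/3}\rfloor$ and padding with zeros gives $\Omega(k^{4/3})$ stars.

*General $m$.* Two vertices of $\Gamma$ have at most one common neighbour. Moreover, a point $(x,y)$ and a line $(a,b)$ are joined by at most $M^{o(1)}$ paths of length three. Indeed, if such a path passes through the line $(a',b')$ and the point $(x',y')$, then
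$$y-ax-b=(a'-a)(x-x').$$
Both factors are nonzero integers of absolute value below $M$, and they determine the path. The divisor bound gives the claim.

Let $F$ be a connected bipartite graph with $v\le m$ vertices and minimum degree at least three. To count its copies in $\Gamma$, place one vertex, in at most $3M^3$ ways. Then repeatedly apply the first available rule:

1. Place a vertex that has two placed neighbours (at most one choice).
2. Place two adjacent vertices that each have a placed neighbour (at most $M^{o(1)}$ choices).
3. Place a vertex that has a placed neighbour (at most $M$ choices).

When rule 3 is used, the new vertex has at least two unplaced neighbours, because rule 1 is unavailable. Neither of them had a placed neighbour before, because rule 2 is unavailable. So the set of vertices that are placed, or adjacent to a placed vertex, grows by at least two. This set starts with at least four elements, so rule 3 is used at most $(v-4)/2$ times. There are therefore at most $M^{v/2+1+o(1)}$ copies of $F$.

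Keep each vertex of $\Gamma$ independently with probability $M^{-1/2}$. On average $M^3$ edges survive, together with at most $M^{1+o(1)}$ copies of the finitely many graphs $F$. The probability that more than $4M^{5/2}$ vertices survive is exponentially small. Delete one vertex from each surviving copy, losing at most $M$ edges each time.

Some outcome now has at most $4M^{5/2}$ vertices and at least $M^3/2$ edges, and it satisfies (D). Taking $M=\lfloor(k/4)^{2/5}\rfloor$ and padding gives $\Omega(k^{6/5})$ stars. ∎

**Corollary 1.** *For fixed $m\ge2$, $\log|\mathcal L_m(n)|=\Omega(n^{1+\gamma_m})$. Hence $U_{m,\varepsilon}(n)=\Omega(n^{1+\gamma_m})$ for fixed $\varepsilon>0$.*

*Proof:* Join two cliques according to any filling of the template with $k=\lfloor n/2\rfloor$, adding a zero row if $n$ is odd. By (4), all these graphs lie in $\mathcal L_m(n)$. Now apply (3). ∎

## IV. Matching the $m$-Node Distribution Exactly

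When $\varepsilon=0$, we cannot rely on mixing in two large clusters. The $m$-node distribution fixes the variances of smaller subgraph counts, and such a mixture can inflate them.

Our approach is to hide many small templates in the RGG. They will be small enough that no $m$-node statistic moves by more than a constant multiple of its natural fluctuation. We then cancel the remaining bias by duality. This last step adapts the mixing argument used by O'Donnell and Zhao for $k$-wise uniform bits [13].

Choose $h\in[\frac12n^{-2/5},n^{-2/5}]$ so that $A$ is tiled by squares of side $h$, and let $k=\lfloor n^{1/5}\rfloor$. For each tile $C$, call $C$ a *lower cell*, $C+\mathbf e$ an *upper cell*, and their union a *block*. There are $\Theta(h^{-2})$ blocks. Make the following independent choices.

- Each block $\beta$ receives a uniform point $w_\beta$ of its lower cell.
- Each block receives a matrix $B_\beta$. It is obtained by filling the template of Proposition 1 with independent fair bits, and then complementing the whole matrix with probability $1/2$.
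- Each node $i$ receives a uniform location $Z_i\in\mathcal K$ and a uniform label $\rho_i\in[k]$.

Move every node in the lower cell of $\beta$ to $w_\beta$, and every node in its upper cell to $w_\beta+\mathbf e$. Nodes outside the blocks stay in place. A lower node $i$ and an upper node $j$ of the same block are adjacent when $B_\beta(\rho_i,\rho_j)=1$. All other pairs follow the distance rule at their new positions. Call the resulting graph $Y$.

Let $\mathcal F$ be the finite-dimensional space of isomorphism-invariant real functions $f$ on $m$-node graphs with $\mathbb Ef(G_m)=0$. For an $n$-node graph $g$, put $\bar f(g)=\binom nm^{-1}\sum_{|S|=m}f(g[S])$.

**Lemma 1.** *There is a constant $\kappa$ such that $|\mathbb E\bar f(Y)|\le\kappa\,\mathbb E|\bar f(G_n)|$ for all $f\in\mathcal F$ and all large $n$.*

*Proof:* See Appendix A. ∎

**Proposition 2.** *For every fixed $m\ge2$, $U_{m,0}(n)=\Omega(n^{1+\gamma_m/5})$. In particular, $U_{m,0}(n)=\Omega(n^{26/25})$.*

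*Proof:* A node takes a given cell and label with probability $\Theta(h^2/k)=\Theta(1/n)$. Hence, for each star of each block, both its row and its column are occupied with probability $\Omega(1)$. Given everything except the bits that fill the stars, $Y$ reveals the bits of all occupied stars. Therefore
$$H(Y)=\Omega(h^{-2}k^{1+\gamma_m})=\Omega(n^{1+\gamma_m/5}).$$

Let $\mu_G$ and $\mu_Y$ be the laws of $G_n$ and $Y$. By Lemma 1, $\bar f\mapsto\mathbb E\bar f(Y)$ is a well-defined functional of norm at most $\kappa$ on a subspace of $L^1(\mu_G)$. The Hahn–Banach theorem gives a function $\xi$ with $|\xi|\le\kappa$ and
$$\mathbb E[\xi(G_n)\bar f(G_n)]=\mathbb E\bar f(Y),\qquad f\in\mathcal F.\tag{5}$$
Average $\xi$ over relabellings of the nodes and subtract its mean. This preserves (5) and leaves $|\xi|\le2\kappa$. Consequently,
$$\mu^*=\frac{\mu_Y+(2\kappa-\xi)\mu_G}{1+2\kappa}$$
is a probability distribution that is invariant under relabelling.

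By (5), every $\bar f$ has mean zero under $\mu^*$. Take $f$ to be the indicator of an isomorphism class minus its probability under $G_m$. It follows that every $m$-node marginal of $\mu^*$ is exactly the law of $G_m$. Finally, concavity gives $H(\mu^*)\ge H(Y)/(1+2\kappa)$. ∎

## V. Bounding the Graph Entropy

We next improve (1), using only the knowledge of which small graphs have probability zero. Let $S_{3,3,3}$ be the ten-node tree formed by three paths of length three with a common end. Let $F_2$ be the six-cycle with pendant nodes attached at three pairwise nonadjacent nodes. We need three known results.

- *Atminas and Zamaraev* [14, Lemmas 4 and 5, Sec. 4]. If a unit disk graph is partitioned into two cliques, then neither the edges nor the non-edges between them form $S_{3,3,3}$ or $F_2$. Also, the complement of the eight-cycle is not a unit disk graph.
- *Scott* [15]. For every tree $T$, graphs of bounded clique number with no induced subdivision of $T$ have bounded chromatic number.
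- *Alekseev* [16] *and Bollobás and Thomason* [17]. If a class closed under induced subgraphs omits a bipartite graph, a split graph and the complement of a bipartite graph, then it has $2^{o(n^2)}$ members on $[n]$.

The main step concerns a pair of cliques.

**Lemma 2.** *Let $P$ and $L$ be given disjoint cliques of a graph in $\mathcal L_m(n)$, where $m\ge10$, and let $\nu=|P|+|L|\ge2$. The edges between $P$ and $L$ can be described with $O(\nu^{4/3}\log^4\nu)$ bits.*

*Proof:* See Appendix B. ∎

**Proposition 3.** *If $m\ge8$, then $\log|\mathcal L_m(n)|=o(n^2)$. If $m\ge\max(10,\alpha+1)$ or $m\ge150$, then $\log|\mathcal L_m(n)|=O(n^{4/3}\log^4n)$. The same bounds hold for $U_{m,\varepsilon}(n)$, for all $0\le\varepsilon\le1$.*

*Proof:* The star $K_{1,6}$ is infeasible, and it is both bipartite and split. Together with the complement of the eight-cycle, this gives the first claim.

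Now let $g\in\mathcal L_m(n)$ with $m\ge10$. The complement of $g$ has no induced $S_{3,3,3}$. It therefore has no induced subdivision of $S_{3,3,3}$, since each subdivision contains an induced copy. By Scott's theorem, any node set of bounded independence number splits into $O(1)$ cliques. If $m>\alpha$, this applies to the whole graph.

If instead $m\ge150$, choose a maximal independent set of *centres*, and assign every other node to an adjacent centre. Each resulting class has independence number at most five, so it splits into $O(1)$ cliques.

When an edge joins two classes, their centres are within graph distance three. Suppose a centre had 49 others within that distance. Together with connecting paths, they would span a feasible graph on at most 148 nodes. Its drawing would place 50 disjoint disks of radius $1/2$ inside a disk of radius $7/2$, which is impossible by area.

In both cases, $g$ is partitioned into cliques, each joined to $O(1)$ others. The partition and the joined pairs take $O(n\log n)$ bits to describe. The sizes $\nu$ of the joined pairs sum to $O(n)$, so Lemma 2 describes the remaining edges with $O(n^{4/3}\log^4n)$ bits. The last claim follows from (3). ∎

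Combining Corollary 1 with Proposition 3 gives two sharp statements.

**Corollary 2.** *Fix $\varepsilon>0$. Then $U_{m,\varepsilon}(n)=o(n^2)$ if and only if $m\ge8$. If $10\le m\le17$ and $m>\alpha$, then $U_{m,\varepsilon}(n)=n^{4/3+o(1)}$.*

For example, a disk with $r_0\ge D/2$ has $\alpha\le5$, so the second statement applies to it for all $10\le m\le17$.

## VI. Three Nodes in a Disk

We return to the case evaluated in [3], where the exact lower bound can be raised to the order of (1).

**Proposition 4.** *If $\mathcal K$ is a disk and $r_0<\sqrt3D/2$, then $U_{3,0}(n)=\Theta(n^2)$.*

*Proof:* For a symmetric measurable $W:\mathcal K^2\to[0,1]$, join each pair $i,j$ independently with probability $W(Z_i,Z_j)$. Let $X_{ij}$ be the edge indicators. The three-node law is an affine function of
$$\tau(W)=(\mathbb EX_{12},\ \mathbb EX_{12}X_{13},\ \mathbb EX_{12}X_{13}X_{23}).$$
Let $W_0$ be the hard disk rule. It suffices to show that $\tau(W_0)$ is interior to the convex hull of all the $\tau(W)$. It is then a convex combination in which $W\equiv1/2$ has positive weight, and the corresponding mixture has entropy $\Omega(n^2)$.

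If it is not interior, then $W_0$ maximizes $\langle c,\tau(W)\rangle$ for some $c\ne0$. Writing $\mathcal B_x$ for the unit disk centred at $x$, the first variation at $(x,y)$ is proportional to
$$c_1|\mathcal K|+c_2\,|\mathcal K\cap(\mathcal B_x\cup\mathcal B_y)|+(c_2+3c_3)\,|\mathcal K\cap\mathcal B_x\cap\mathcal B_y|.\tag{6}$$
This continuous function is nonnegative when $\|x-y\|<1$ and nonpositive when $\|x-y\|>1$. It therefore vanishes for interior points at distance one.

Start with $x,y$ at the ends of a unit chord. Since $1<\sqrt3D/2$, one point of $\partial\mathcal B_x\cap\partial\mathcal B_y$ is interior to $\mathcal K$ and the other is exterior. Hence the endpoints of the arcs $\partial\mathcal K\cap\mathcal B_x$ and $\partial\mathcal K\cap\mathcal B_y$ alternate. Move $x,y$ slightly into the interior, keeping their distance equal to one, so that these arcs have different lengths. The union and the intersection of the two arcs then have nonparallel bisectors.

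Now translate $x$ and $y$ together. The gradients of the last two areas in (6) are nonzero vectors along these two bisectors, so they are independent. Thus $c_2=c_2+3c_3=0$, and then $c=0$, a contradiction. ∎

## VII. Conclusion

We studied how much the $m$-node distribution says about the entropy of a planar hard disk RGG with fixed range. For large fixed $m$, it yields a bound of order $n^{4/3}$, up to logarithms, in place of the quadratic bound (1). For no fixed $m$ does it yield a bound of order below $n^{26/25}$, although the entropy is $O(n\log n)$. This limitation does not apply to arguments, such as those of [4], [5], that use more than the marginals.

We have not determined the optimal exponent for large $m$. It lies between $26/25$ and $4/3$ for exact marginals, and between $6/5$ and $4/3$ under a fixed positive relative error.

## Appendix A: Proof of Lemma 1

For $f\in\mathcal F$ and $1\le s\le m$, let $f_s(z_1,\dots,z_s)$ be the expectation of $f(G_m)$ with the first $s$ locations fixed at $z_1,\dots,z_s$.

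For $T\subset[m]$, let $Y^T$ be the graph on $[m]$ constructed as in Sec. IV, with two changes. Only the nodes of $T$ are moved, and the matrices are consulted only for pairs inside $T$. Thus $Y^\emptyset=G_m$, and $Y^{[m]}$ is the subgraph of $Y$ on $[m]$. Put
$$\psi_T(f)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\,\mathbb Ef(Y^{T'}).$$
By Möbius inversion,
$$\mathbb E\bar f(Y)=\sum_{\emptyset\ne T\subset[m]}\psi_T(f).\tag{7}$$

*Step 1: if $f_{|T|}=0$ almost everywhere, then $\psi_T(f)=0$.*

Let $T'\subset T$ have size $s\ge1$. Then $f_s=0$ almost everywhere. Condition on everything except the locations of the nodes outside $T'$. Almost surely, the new positions of $T'$ are interior points, and two of them are at distance one only if they lie in opposite cells of one block.

Within each block, the matrix of adjacencies between the lower and upper nodes of $T'$ is linear, by the template property. Applying (4) in each block gives configurations $z(t)$ that converge to the new positions as $t\to0$. For small $t$, they have no unit distances and their geometric graph is $Y^{T'}[T']$.

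By dominated convergence, $f_s$ is continuous at $z(t)$, so $f_s(z(t))=0$. Again by dominated convergence, $f_s(z(t))$ tends to the conditional expectation of $f(Y^{T'})$. Thus $\mathbb Ef(Y^{T'})=0$. This also holds for $T'=\emptyset$, so $\psi_T(f)=0$.

*Step 2: $|\psi_T(f)|=O(h^{5|T|/4})\|f\|_\infty$.*

Fix the locations of the nodes outside $T$. Condition also on the cell, if any, that contains each node of $T$.

Suppose some $i\in T$ lies outside all blocks, or is the only node of $T$ in its block. Moving $i$ then leaves the conditional law of the graph unchanged, because $w_\beta$ is uniform in its cell. The terms of $\psi_T$ cancel in pairs. We may therefore assume that the blocks divide $T$ into $b$ groups, each of size at least two. Let $b_2$ of these groups be pairs.

Say that a block is *tied* to a point, or to another block, if some distance between them equals one. Any given point or block is tied to $O(1/h)$ blocks, since each of these has a cell inside one of at most two annuli of area $O(h)$. Call a group tied if its block is tied to the block of another group or to a node outside $T$. Let there be $b'$ tied groups and $u$ untied pairs, so that $b_2\le b'+u$.

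For an untied pair, the conditioning determines all edges to other nodes, whether or not anything is moved. Its internal edge is independent of the rest of the graph. Hence the signed measure $\sum_{T'}(-1)^{|T\setminus T'|}\mathrm{Law}(Y^{T'})$ is a product with a separate factor for each untied pair.

If the two nodes share a cell, their edge is always present and the factor is zero. Otherwise, the edge has probability $1/2$ when both nodes are moved, because of the random complementation. In the other three cases its probability is
$$\mathbb P(\|\mathbf e+\zeta\|<1)=\tfrac12+O(h),$$
where $\zeta$ is the difference of two independent uniform points of a cell. This estimate holds because $\|\mathbf e+\zeta\|^2=1+2\zeta_2+O(h^2)$, and $\zeta_2$ is symmetric with density at most $1/h$. Each factor thus has total variation $O(h)$, and the conditional value of $\psi_T(f)$ is $O(h^u)\|f\|_\infty$.

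It remains to sum over the cells. Each assignment of cells has probability $O(h^{2|T|})$. Fix one of the boundedly many partitions of $T$ and patterns of ties. Merge the nodes outside $T$ into a single root, and take a rooted spanning forest of the graph of ties. At least $b'/2$ groups have a parent in this forest.

Choose the blocks with parents before children. A group with a parent has $O(h^{-1})$ choices, and any other group has $O(h^{-2})$. The total contribution is therefore
$$O\big(h^{2|T|-2b+b'/2+u}\big)\|f\|_\infty=O\big(h^{2|T|-2b+b_2/2}\big)\|f\|_\infty.$$
A pair contributes $5/2$ to the last exponent. A group of size $j\ge3$ contributes $2j-2\ge5j/4$. This proves Step 2.

*Step 3: comparison with the fluctuations of $G_n$.*

Let $s=|T|$. By Step 1 and linearity, $\psi_T(f)$ depends only on $f_s$. In Step 2, we may thus replace $\|f\|_\infty$ by $\inf\{\|f'\|_\infty:f'\in\mathcal F,\ f'_s=f_s\}$.

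The space $\{f_s:f\in\mathcal F\}$ is finite-dimensional and does not depend on $n$, so this norm is equivalent to $\|f_s\|_2$. Since $h^{5/4}\le n^{-1/2}$, equation (7) gives
$$|\mathbb E\bar f(Y)|=O(V),\qquad V:=\sum_{s=1}^mn^{-s/2}\|f_s\|_2.\tag{8}$$

Write $X=\bar f(G_n)$. Hoeffding's variance formula and decomposition for U-statistics [18, Ch. 5] read
$$\mathbb EX^2=\binom nm^{-1}\sum_{s=1}^m\binom ms\binom{n-m}{m-s}\|f_s\|_2^2,\qquad X=\sum_{s=1}^m\binom ms\binom ns^{-1}\sum_{|S|=s}\tilde f_s(Z_S).$$
Here $\tilde f_s$ has mean zero in each variable, and $\|\tilde f_s\|_\infty\le2^s\|f_s\|_\infty$. The latter is $O(\|f_s\|_2)$, again by equivalence of norms.

The first formula gives $\|X\|_2=\Omega(V)$. In the fourth moment of $\sum_S\tilde f_s(Z_S)$, a term vanishes unless each index that occurs does so at least twice. Only $O(n^{2s})$ terms remain, so $\|X\|_4=O(V)$. Hölder's inequality $\|X\|_2^3\le\|X\|_1\|X\|_4^2$ now gives $\|X\|_1=\Omega(V)$. Together with (8), this proves the lemma. ∎

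## Appendix B: Proof of Lemma 2

Put $\lambda=\log\nu$, and let $N(\ell)\subset P$ be the neighbourhood of $\ell\in L$. A family *shatters* a set if its intersections with that set give all its subsets. We use Pajor's lemma [19]: a family of distinct sets shatters at least as many sets as it has members.

*Step 1: two consequences of the forbidden graphs.*

(a) The sets $N(\ell)$ shatter no triple, and the same holds with $P$ and $L$ exchanged. Otherwise the triple, with the nodes that cut out its singletons and pairs, would form $F_2$.

(b) For $R\subset P$, at most $3|R|$ pairs have the form $N(\ell)\cap R$. Otherwise these pairs contain a graph of minimum degree at least four. In that graph, choose a vertex $v$, three neighbours $a_1,a_2,a_3$, and for each $a_i$ a neighbour $b_i\notin\{v,a_1,a_2,a_3\}$. The six nodes of $L$ that cut out the pairs $va_i$ and $a_ib_i$ form $S_{3,3,3}$ with $v,a_1,a_2,a_3$. The same argument applies to the sets $R\setminus N(\ell)$.

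We now use the sampling method of Clarkson and Shor [20], as in [21]. Consider sets of size less than $j$, where $j\ge2$, that are all of the form $N(\ell)\cap R$ or all of the form $R\setminus N(\ell)$. Keep each element of $R$ with probability $1/j$. A pair inside one of the sets is all that remains of that set with probability at least $1/(4j^2)$. By (b), the expected number of such pairs is at most $3|R|/j$. Therefore
$$\text{these sets shatter at most }12j|R|\text{ pairs.}\tag{9}$$

*Step 2: encoding a list of sets.*

Suppose that a list of $J\le\nu$ subsets of a known set $R\subset P$ shatters no triple and at most $\sigma$ pairs. We claim that it can be described with
$$O\big(\lambda J+\lambda^3|R|+\lambda^2\sqrt{\sigma J}\big)\text{ bits.}\tag{10}$$

As in [6], order the sets by always taking next a set that is farthest, in Hamming distance, from those already taken. Let $\delta_i$ be this distance at step $i\ge2$. The first $i$ sets are pairwise at distance at least $\delta_i$.

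If $\delta_i>0$, sample the elements of $R$ with probability $q=\min(1,2\lambda/\delta_i)$. With probability at least $1/2$, the first $i$ sets have distinct intersections with the sample. They then shatter at least $i-1$ nonempty subsets of it. Taking expectations gives $(i-1)/2\le q|R|+q^2\sigma$, and so
$$\delta_i=O\big(\lambda|R|/i+\lambda\sqrt{\sigma/i}\big).$$
Describe the first set directly. Describe each later set by its position in the list, its nearest predecessor and the $\delta_i$ differing elements. Summing over $i$ gives (10).

*Step 3: partitioning $P$.*

Let $s=\lceil\nu^{1/3}\rceil$, and draw $\ell_1,\dots,\ell_{2s}$ independently and uniformly from $L$. Let $\Pi_i$ be the partition of $P$ according to adjacency to $\ell_1,\dots,\ell_i$. By (a) and Pajor's lemma, $|\Pi_{2s}|=O(s^2)$.

For a class $R$, let $L_R$ be the set of nodes of $L$ that are adjacent to some but not all of $R$. Then
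$$\mathbb E\big(|\Pi_{i+1}|-|\Pi_i|\big)=\frac1{|L|}\,\mathbb E\sum_{R\in\Pi_i}|L_R|.$$
The left side is $O(s)$ for some $i$ with $s\le i<2s$.

Two nodes of $P$ whose neighbourhoods in $L$ differ in more than $\Delta=3\lambda\nu/s$ nodes share a class of $\Pi_i$ with probability at most $\nu^{-3}$. By Markov's inequality and a union bound, some partition has all three of the following properties:

- It has $O(s^2)$ classes.
- It satisfies $\sum_R|L_R|=O(\nu s)$.
- Neighbourhoods of nodes in the same class differ in at most $\Delta$ nodes.

*Step 4: the description.*

Record the partition and one representative $p_R$ of each class, using $O(\lambda\nu)$ bits. The sets $N(\ell)$, restricted to the representatives, shatter $O(s^4)$ pairs. By (10), they can be described with $O(\lambda^3\nu^{7/6})$ bits. Listing all the sets $L_R$ takes $O(\lambda\nu s)$ bits.

For $\ell\in L_R$, it remains to describe the nonempty set $E_\ell$ of nodes in $R$ whose adjacency to $\ell$ differs from that of $p_R$. These sets satisfy $\sum_\ell|E_\ell|\le\Delta|R|$. Sort them into $O(\lambda)$ lists, according to whether $\ell$ is adjacent to $p_R$ and to the power of two $j$ with $j/2\le|E_\ell|<j$.

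Each list has $J\le2\Delta|R|/j$ members. It shatters no triple by (a), and $\sigma\le12j|R|$ pairs by (9). Hence $\sqrt{\sigma J}=O(|R|\sqrt\Delta)$. Summing (10) over all lists and classes gives
$$O\big(\lambda\nu s+\lambda^4\nu+\lambda^3\nu\sqrt\Delta\big)=O(\nu^{4/3}\log^4\nu)$$
bits. ∎
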